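# Discount Thresholds for Objective Improvement on Perturbed Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective improvement solves discounted payoff games by repeatedly minimising the sum of the offsets of selected edges, and it perturbs the weights to avoid degeneracy. We show that the discount factor decides whether such noise also makes it fast. For the rule that applies one switch of largest gain, with worst-case initial strategies, the smoothed complexity is polynomial for every fixed discount factor below $1/3$ and superpolynomial for every fixed discount factor above $1/3$. Above $1/2$, predicting the run is PSPACE-hard, and $2^{\Omega(\sqrt n)}$ iterations can be needed. Both statements hold under *every* perturbation up to a small constant size, from a fixed initial strategy, and for all rules that apply only strictly improving switches while these exist. Throughout, the offsets are unweighted and each linear program is solved to optimality.

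## 1 Introduction

We consider games in which two players move a token through a finite graph and compete over the discounted sum of the weights it passes. Parity and mean-payoff games reduce to these games, which links them to verification and synthesis.

Dell'Erba, Dumas and Schewe [DDS23] introduced *objective improvement*, a symmetric way of solving them. It keeps one inequation for every edge, selects one edge at every vertex, and minimises the total slack of the selected edges. It then updates the selection, preferably by local improvements. This phase can be seen as a form of successive linearisation [Man97]. The authors add noise to the weights to make games non-degenerate, and they ask for bounds for pivoting rules, including in smoothed analysis.

There are reasons to expect a good bound. For a fixed discount factor, strategy improvement is strongly polynomial [HMZ13]. Suitable variants of it have polynomial smoothed complexity for all discount factors [LS26, ACL26]. Moreover, with bounded weights and a fixed discount factor, the objective starts at $O(n)$. A long run must then consist almost entirely of tiny improvements, which noise tends to destroy.

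Our contribution is to locate the point where this intuition fails. Let $\lambda$ be a fixed discount factor.

1. For $\lambda<1/3$, sharp games never need a non-local update. Every local rule that includes a switch of largest gain has polynomial smoothed complexity (Theorem 2).
2. This bound cannot be extended to any $\lambda>1/3$. The largest-gain rule can take $2^{\Omega(n^{1/3})}$ iterations under noise of inverse polynomial size, from an initial strategy that depends on the noise (Theorem 9).
3. For $\lambda>1/2$, every local rule can be made to carry out any polynomial-space computation. It does so from the strategy that takes the best immediate payoffs, and under all perturbations up to a constant size (Theorem 7). The run first measures the noise and cancels it.

The closest earlier lower bounds concern other algorithms. Christ and Yannakakis [CY23] showed that Howard's policy iteration on total-reward Markov decision processes can be slow under all perturbations of inverse polynomial size. Michel and Scott [MS24] used random subset sums [Lue98] to tune gains in Max-Cut, and obtained long executions of 3-FLIP for a specially chosen sequence of moves. We borrow their use of subset sums in Section 7. Embedding computations into pivoting is familiar from the simplex method [FS15]. Worst-case lower bounds are known for symmetric strategy improvement [DLM24].

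**Organisation of the Paper.** After the preliminaries (Section 2) and an example (Section 3), we prove the upper bound in Section 4. Section 5 introduces a language for building games, which Section 6 uses for $\lambda>1/2$ and Section 7 for $\lambda>1/3$. We close with a discussion in Section 8.

## 2 Preliminaries

A *discounted payoff game* consists of a finite directed graph $(V,E)$ without sinks, a partition of its $n$ vertices between Max and Min, weights $w_e$, and discount factors $\lambda_e\in[0,1)$. For a valuation $x\in\mathbb R^V$ and an edge $e=(v,v')$, let
$$\mathsf{offset}(x,e)=\pm(x_v-w_e-\lambda_e x_{v'}),$$
with the positive sign if Max owns $v$. The system $H$ requires all offsets to be non-negative. An edge is *sharp* if its offset is $0$. A *corner* is a solution of $H$ that is determined by $n$ sharp edges, and a game is *sharp* if no corner has more than $n$ of them. The value of the game is the unique solution of $H$ with a sharp outgoing edge at every vertex.

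A (joint) *strategy* $\sigma$ selects one outgoing edge at every vertex. Let $f_\sigma(x)$ be the sum of the selected offsets. An *iteration* computes a corner $x$ that minimises $f_\sigma$ subject to $H$. It stops if $f_\sigma(x)=0$, and updates $\sigma$ otherwise. Our results hold for every choice among optimal corners.

An *improving switch* replaces a selected edge by an edge from the same vertex with a strictly smaller offset at $x$. The difference is its *gain*. A rule is *local* if, whenever improving switches exist, it applies a non-empty set of them and changes nothing else. Such an update lowers the optimum by at least the sum of the gains, so no strategy is repeated. When there is no improving switch, [DDS23] resorts to a *non-local* update.

The *largest-gain rule* applies a single switch of largest gain. The *greedy rule* applies a best improving switch at every vertex that has one. The *myopic strategy* selects at every vertex the edge whose weight is best for its owner.

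An *$\varepsilon$-perturbation* changes each weight by at most $\varepsilon$. In the smoothed model, the weights are independent, lie in $[-1,1]$, and have densities bounded by $\phi$. The *smoothed complexity* is the largest expected number of iterations, where the initial strategy may depend on the weights. It is polynomial if it is bounded by a polynomial in $n$ and $\phi$.

In this model games are almost surely sharp, because the valuation defined by $n$ edges does not depend on any other weight. In a sharp game, every non-optimal corner has a better neighbour. The random offset factors of [DDS23] serve to ensure this property, so we do not use them.

We write $t^+=\max\{t,0\}$.

## 3 Outline and Motivation Example

Take a Max vertex $v$ with a self-loop of weight $-(1-\lambda)$, and a Min vertex $p$ with a self-loop of weight $1-\lambda$. Add a Max vertex $h$ with edges of weight $0$ to both, and select $(h,v)$. After minimising over $x_h$, the objective is
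$$(1-\lambda)(x_v+1)+(1-\lambda)(1-x_p)+\lambda(x_p-x_v)^+,\qquad x_v\ge-1,\quad x_p\le1 .$$

It helps to read slopes as forces. The vertex $v$ is pulled down and $p$ is pulled up, each with force $1-\lambda$. The vertex $h$ is a string between them that can bear the force $\lambda$.

For $\lambda<1/2$ the string gives way, and $h$ has an improving switch. For $\lambda>1/2$ it holds, and a local rule leaves $h$ alone. The pair is then weightless: every point with $x_v=x_p\in[-1,1]$ is optimal, so exponentially small forces can move it over a constant distance. Perturbing the weights changes the lengths in this picture, but not the forces.

For $1/3<\lambda\le1/2$, sharing the load between several strings still works, provided that their lengths agree almost exactly. Below $1/3$, a constant fraction of the strings must give way.

## 4 Small Discount Factors

In this section all discount factors are at most $\lambda<1/3$, and $c=2\lambda/(1-3\lambda)$. For an optimal corner $x$ of $f_\sigma$, let $V_0$ be the set of vertices without a sharp outgoing edge. Let $V_1$ be the set of vertices that have one, but whose selected edge is not sharp. Each vertex of $V_1$ has an improving switch whose gain is its whole selected offset.

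**Lemma 1.** *In a sharp game, $|V_0|\le c|V_1|$. In particular, an improving switch exists whenever $f_\sigma(x)>0$.*

*Proof.* By duality, there are $y_e\ge0$, supported on sharp edges, such that $\sum_e z_e\nabla\mathsf{offset}(\cdot,e)=0$ for $z_e=[e\text{ selected}]-y_e$. Let $Z_v$ be the sum of $z_e$ over the edges leaving $v$. The coordinate $v$ of this equation bounds $|Z_v|$ by $\lambda$ times the sum of $|z_e|$ over the edges entering $v$. Hence
$$Q:=\sum_v|Z_v|\le\lambda\sum_e|z_e|.$$

If no unselected edge at $v$ is sharp, the sum of $|z_e|$ over the edges leaving $v$ is $|Z_v|$. Otherwise it is at most $|Z_v|+2$, because only the selected edge can have a positive $z_e$, and that value is at most $1$.

There are exactly $n$ sharp edges, so exactly $|V_0|+|V_1|$ of them are unselected. This gives $Q\le\lambda(Q+2|V_0|+2|V_1|)$. As $Z_v=1$ on $V_0$, we also have $Q\ge|V_0|$, and the claim follows. ∎

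**Theorem 2.** *Let all discount factors be at most $\lambda<1/3$. Every local rule whose updates include a switch of largest gain has smoothed complexity $O(Pn^2\log n)$, where $P=5|E|\phi\,(70n^2|E|\phi)^c$. This covers the largest-gain rule and the greedy rule.*

*Proof.* The value of the game is bounded by $3/2$, so its offsets are at most $3$. Every optimal corner therefore has $f_\sigma(x)\le3n$. The selected edges then give $\|x\|_\infty\le(1+3n)/(1-\lambda)\le6n$.

Let $\Delta$ be the minimum of the largest gain, over all $\sigma$ and all optimal corners with $f_\sigma(x)>0$. Suppose $\Delta\le t\le1$, and take a pair $\sigma,x$ that attains it. Put $p=|V_0|$ and $q=|V_1|$, so that $q\ge1$ and $p\le cq$.

Reserve one sharp edge at each vertex outside $V_0$. Let $X$ consist of the other $p$ sharp edges and the $q$ selected edges at $V_1$. All edges in $X$ have offsets in $[0,t]$.

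Delete $X$, and turn each $v\in V_0$ into a terminal with value $x_v$. The value of the resulting game is $x$. Rounding the terminal values to multiples of $t$ gives a game whose value $x'$ satisfies $\|x-x'\|_\infty\le t$. The offsets of $X$ at $x'$ thus lie in $[-2t,3t]$.

Now fix $V_0$, $X$ and the rounded values in advance. Then $x'$ does not depend on the weights of $X$, so this event has probability at most $(5\phi t)^{p+q}$. There are at most $n^p|E|^{p+q}(14n/t)^p$ choices. Hence
$$\Pr[\Delta\le t]\le\sum_{q\ge1}\sum_{p\le cq}(70n^2|E|\phi)^p(5|E|\phi t)^q\le2\sum_{q\ge1}(Pt)^q .$$
It follows that $\Pr[\Delta\le t]\le4Pt$ for all $t>0$. There are at most $\min\{3n/\Delta,n^n\}$ updates, so their expected number is at most $\sum_{j\le n^n}12nP/j$. ∎

## 5 Linkages

From now on the discount factor $\lambda$ is uniform and fixed. Constants may depend on it.

A *linkage* has real variables, called *sliders*. A *term* is a constant $\theta$ or an expression $\lambda^\alpha x+\theta$, with a slider $x$ and an integer $\alpha$. A *form* is a difference of two terms. The objective $\Phi_s$ of a linkage is a sum of parts of four kinds:

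- *linear parts* $\pm\lambda^\alpha x$;
- *penalties* $c\,\ell^+$, with a form $\ell$ and a *strength* $c=j\lambda^\alpha$, where $j\in\{1,2,3,4\}$;
- *floating relays* $-s_hm_h$;
- *pressed relays* $3m_h^+-s_hm_h$.

A relay $h$ has a form $m_h$, its *margin*, and a state $s_h\in\{0,1\}$. It is *unstable* if $s_h=0$ and $m_h>0$, or if $s_h=1$ and $m_h<0$.

An *$\eta$-perturbation* changes the constant of each form by at most $\eta$. The *size* of a linkage is the number of its sliders and parts, plus the sum of $|\alpha|$ over all occurring powers. A linkage is *$(C,\eta)$-bounded* if all exponents are at least $-C$, all constants lie in $[-C,C]$, and every $\Phi_s$ of every $\eta$-perturbation has a non-empty set of minimisers with all coordinates in $[-C,C]$.

**Lemma 3.** *Let $\lambda>1/2$. For all $C,\eta>0$ there is an $\varepsilon>0$ with the following property. Every $(C,\eta)$-bounded linkage has a game of linear size, with out-degree at most two and weights in $[-1/2,1/2]$, and a strategy $\sigma_s$ for each state $s$. For each $\varepsilon$-perturbation of the game there is an $\eta$-perturbation of the linkage such that, at every optimum of every $f_{\sigma_s}$:*

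1. *the values of the slider vertices, scaled by a constant, minimise $\Phi_s$;*
2. *the improving switches are exactly those that toggle an unstable relay $h$, and their gain is a constant multiple of $|m_h|$.*

*One prescribed $\sigma_s$ can be made the myopic strategy of all these perturbations.*

*Proof.* We use weights bounded by a constant and rescale them at the end. Multiply the objective by a fixed power of $\lambda$, splitting this factor between the form and the strength of each penalty. We may then assume that all exponents are at least $2$ and all strengths are below $1$.

The *contribution* of a gadget is the minimum of the sum of its selected offsets over its own vertices, up to an additive constant. Contributions are convex. It therefore suffices to establish each formula on a bounded range that has the minimisers in its interior. Constants called *large* are chosen accordingly. The *dual* of a gadget swaps the owners and negates the weights, which mirrors its contribution.

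*Arms.* An arm from $v$ for the term $A=\lambda^\alpha x_u+\theta$ is a path of $\alpha$ edges from $v$ to $u$, with weights $\theta,0,\dots,0$. Its inner vertices are fresh and belong to the owner of $v$. For a constant term, the path has length $\alpha_0$ with $\lambda^{\alpha_0}<1-\lambda$. It then ends in a fresh vertex of the same owner with a self-loop of weight $0$.

Suppose some fresh vertices have positive offsets. Setting these to $0$ preserves $H$, and raises the offset of the first edge by less than their sum. Thus, at an optimum, an arm of a Max vertex acts as one edge with offset $x_v-A$.

*Stops.* The stop $S(A,B)$ is a Max vertex without predecessors that has a selected arm for $A$ and an unselected arm for $B$. It contributes $(B-A)^+$. It has no improving switch when $B\le A$.

*Balloons.* A balloon of height $\theta$ on $v$ consists of a Min vertex $p$ with a self-loop of weight $(1-\lambda)\theta$, and the stop $S(\lambda x_v,\lambda x_p)$. We minimise $(1-\lambda)(\theta-x_p)+\lambda(x_p-x_v)^+$ over $x_p\le\theta$. As $\lambda>1-\lambda$, the only optimum is $x_p=\min\{\theta,x_v\}$. The balloon contributes $(1-\lambda)(\theta-x_v)^+$ and has no improving switch.

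*Sliders.* A slider is a Max vertex with a self-loop of large negative weight and a balloon of large height. The two slopes cancel exactly.

*Linear parts and floating relays.* Take a Max vertex $v$ with one or two arms. Give it more than $1/(1-\lambda)$ balloons whose height exceeds the range of its terms. Its optimal values do not depend on these terms, so it contributes minus its selected term.

With one arm, this gadget and its dual provide the linear parts. With arms for $A$ (state $1$) and $B$ (state $0$), it contributes $-B-s(A-B)$. We cancel $-B$ by a linear part. The two offsets differ by the margin $A-B$, as required.

*Pressed relays.* Take a Max vertex $v$ with arms for $A$ and $B$. Add two linear parts $\lambda x_v$ and two dual balloons, which together add $2x_v$ on a large range. The optimum is $x_v=\max\{A,B\}$, and the contribution is $3(A-B)^+-s(A-B)+2B$. We cancel $2B$.

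*Penalties.* For $c(A-B)^+$, take a fresh slider $p$, the stops $S(\lambda x_p,A)$ and $S(\lambda x_p,B)$, and linear parts for $c\lambda x_p-cB$. As $0<c<1$, the only optimum is $\lambda x_p=\max\{A,B\}$. This gives the right contribution, and neither stop has an improving switch.

An $\varepsilon$-perturbation changes no slope in these calculations. It changes each height and the constant of each arm by $O(\varepsilon)$, and each form involves at most four arms. This proves (1) and (2).

Finally, every vertex with two edges has a successor $p$ with a single outgoing edge and no other predecessor, except possibly $p$ itself. We can translate $x_p$ and adjust the two weights at $p$ so that all offsets are unchanged. In this way we make the prescribed edge better for its owner by at least $1$. ∎

## 6 Computing under Noise

A *program* has bits $s_0,\dots,s_k$. Bit $i$ has a Boolean *direction* $\pi_i(s_0,\dots,s_{i-1})$, where $\pi_0=1$, and a Boolean *target* $t_i(s_0,\dots,s_k)$. It is *enabled* if $s_i\ne\pi_i=t_i$. A step toggles a non-empty set of enabled bits. The functions are given by a circuit of size $N>k$.

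We build a linkage of size $O(N^2)$ that executes the program. Its constants are chosen in the following order:

- a power $K\ge10$ of $1/\lambda$;
- small powers $\rho\le1/8$ and then $\delta$ of $\lambda$;
- a large integer $D$;
- a large power $S$ of $1/\lambda$;
- a small $\eta>0$.

None of them depends on the program. Positions of sliders are stated up to $O(\eta)$.

A *bound* $\ell\le0$ is a penalty $S\ell^+$. Our bounds will describe a box in suitable coordinates, namely the differences along the chains defined below and the remaining sliders. In these coordinates all other parts together have slopes bounded by a constant, since each chain and the sequence of strengths give geometric series. For large $S$, all minimisers therefore respect the perturbed bounds. We treat bounds as constraints, and the linkage is $(C,\eta)$-bounded for a constant $C$.

### 6.1 Gates and Bits

A *signal* is a pair $(x,\tau)$ of a slider and a threshold. It is true if $x\ge\tau+1$ and false if $x\le\tau-1$. A *wire* of strength $c$ from this signal to a slider $z\in[-5,8]$ is the penalty $c(K(x-\tau)-z)^+$. It vanishes when the signal is false, and it is linear with slope $-c$ in $z$ when the signal is true. A wire from a constant signal is replaced by $-cz$ or omitted.

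Each bit will supply signals for both $s_i$ and $\neg s_i$. By De Morgan's laws, binary AND and OR gates then suffice. We give each target a gate of its own. List the $O(N)$ gates and bits, starting with bit $0$, so that gates follow their inputs and bit $i$ follows the gates for $\pi_i$ and $\neg\pi_i$. Item number $\nu\ge0$ has strength $c=\delta\lambda^{D\nu}$. Let $g$ be $\lambda^D$ times the last strength.

**Gates.** A gate is a slider $z\in[-2,2]$ with signal $(z,0)$. It has wires of strength $c$ from its two inputs. Its linear part is $\lambda cz$ for OR, and $(1+\lambda)cz$ for AND.

**Bits.** A bit with item number $\nu$ has sliders $a\in[-5,8]$ and $b\in[-2,2]$, and a *chain* $y_1,\dots,y_{L+1}=a$ with $L=D\nu$. Its state $s$ is that of a pressed relay with margin
$$m=\delta(y_1-1)-c\rho b .$$
Its other parts are:

- the linear part $-m$;
- a wire of strength $4c$ from $\pi$ to $a$, and $2ca$;
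- a wire of strength $3\rho c$ from $\neg\pi$ to $b$, and $(2-\lambda)\rho cb$;
- the penalties $\lambda c(a-4)^+$ and $\lambda c(-1-a)^+$;
- a wire of strength $g$ from its target to $a$, and $\lambda ga$.

We use the signals $(b,0)$ for $\neg s$, $(a,6)$ for $s\wedge\pi$, and $(a,-3)$ for $s\vee\pi$. Two gates recover $s=(s\wedge\pi)\vee((s\vee\pi)\wedge\neg\pi)$. For each wire of strength $c'$ that leaves $(a,-3)$, we add $-c'Ka$. This cancels its slope in $a$ for $a\ge-2$.

The parts that hold the chain together are specified later. We call the chain *calibrated* if three conditions hold:

- all differences $y_j-\lambda y_{j+1}$ take fixed values at every minimiser;
- with these differences fixed, the parts of the chain do not depend on $a$;
- with these differences fixed, $m=c(a-\xi-\rho b)$ for some $\xi\in[0,3]$.

Bit $0$ has $L=0$ and is always calibrated.

**Lemma 4.** *If all chains are calibrated, then at every minimiser the relay of a bit is unstable if, and only if, the bit is enabled. In this case $|m|\ge c/3$.*

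*Proof.* We show by induction along the list that all signals have their intended values. For an item of strength $c$, consider its outgoing wires, their cancelling parts, and its parts of strength $g$. Their total slope is at most $\omega c$, where $\omega\to0$ as $D\to\infty$.

For a gate, its own parts have slope $c(\lambda-j)$ or $c(1+\lambda-j)$, where $j$ inputs are true. For small $\omega$, the gate therefore sits at the correct bound.

For a bit, put $\mu=a-\xi-\rho b$. Up to an additive constant, the relay and the first three lines of its parts add up to $c$ times
$$3\mu^++(1-s-4\pi)\mu+\rho(1-\pi-\lambda)b .$$
The point $a^*=\xi+\rho b$, where $\mu=0$, lies in $(-1/2,7/2)$. Taking the two penalties of strength $\lambda c$ into account, we obtain the following positions.

| $(s,\pi)$ | slope for $\mu<0$ | slope for $\mu>0$ | position of $a$ |
|---|---|---|---|
| $(0,0)$ | $1$ | $4$ | $-5$ |
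| $(1,1)$ | $-4$ | $-1$ | $8$ |
| $(0,1)$ | $-3$ | $0$ | in $[a^*,4]$ |
| $(1,0)$ | $0$ | $3$ | in $[-1,a^*]$ |

Both signals on $a$ are thus correct. To determine $b$, move $b$ alone if $\mu\ne0$, and move $(a,b)$ in direction $(\rho,1)$ if $\mu=0$. In all four cases the slope is $c\rho(s-\lambda)$, up to $2\omega c$. Hence $b=2$ if $s=0$, and $b=-2$ if $s=1$. This completes the induction.

In the first two rows the relay is stable. In the last two rows, all parts other than those of strength $g$ have total slope exactly $0$ inside the stated interval. The slope in $a$ is therefore $g(\lambda-t)$, where $t$ is the target. If $t\ne\pi$, then $a=a^*$ and $m=0$. If $t=\pi$, then $a$ is at the other end of the interval, and the relay is unstable with $|m|\ge c/3$. ∎

### 6.2 Making Chains Calibrate Themselves

The margin of a bit has exponentially small range, while its constant carries noise of constant size. For $\lambda>1/2$, we let the run cancel this noise digit by digit, in the manner of a successive-approximation converter. Put
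$$\gamma=\frac{2\lambda-1}{4},\qquad\kappa=2\lambda-\lambda^2\in(\lambda,1),\qquad R=14+\frac1{1-\lambda},$$
and require $3\rho\le\gamma/4$.

A chain with $L\ge1$ has differences $d_j=y_j-\lambda y_{j+1}$, bounded by $0\le d_j\le1$. It has further sliders $r_1,\dots,r_{L+1}\in[1,R]$, and we let $r_0$ denote the constant $R$. Its parts are:

- $\kappa r_j+(y_j-r_j)^+$ for $1\le j\le L+1$;
- $-\lambda y_j$ for $2\le j\le L+1$;
- $(r_{j-1}-R+1+3\gamma-r_j)^+$ for $1\le j\le L$, and $(r_L-2-r_{L+1})^+$;
- for $1\le j\le L$, a floating relay with state $U_j$ and margin $K(d_j-1+\lambda-\gamma)$;
- for $1\le j\le L$, a floating relay with state $T_j$ and margin $K(r_j-1-3\gamma)+1+2\gamma-y_j$.

We also add the *holding penalty* $c(a_0+2-r_{L+1})^+$, where $a_0$ is the slider $a$ of bit $0$.

The chain is in *phase* $j\in\{1,\dots,L+1\}$ if $T_i=1$ exactly for $i<j$, and $U_i=0$ for $i>j$.

**Lemma 5.** *In phase $j$, whatever the other states are, every minimiser has the following form.*

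1. *For $i<j$, we have $r_i=R$, and $d_i$ is at its upper bound if $U_i=1$ and at its lower bound if $U_i=0$.*
2. *For $i>j$, we have $y_i=r_i=1$.*
3. *If $j\le L$ and $U_j=0$, then $r_j=1+3\gamma$, and $y_j$ is the point of $[\lambda,1+3\gamma]$ closest to the value that makes $m=0$.*
4. *If $j\le L$ and $U_j=1$, then $y_j=r_j=1+\lambda$.*
5. *If $j=L+1$, then $r_{L+1}=R-2$.*

*Proof.* Fix a minimiser and freeze all sliders outside the chain. Let $\Psi$ be the sum of the parts in the list above. Use the coordinates $d_i$ for $i<j$, $y_i$ for $i\ge j$, and all $r_i$.

Let $Z$ be the set described in the lemma, except that $y_j$ ranges over its whole interval in case (3), and $a$ ranges over $[-5,8]$ in case (5). We first show that $Z$ is the set of minimisers of $\Psi$. By convexity it suffices to work near $Z$, where we can drop inactive penalties and bounds. Note that $y_i<R-1$ for all $i$.

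For $i<j$, the relay $T_i$ adds $y_i-Kr_i$, and $y_i$ combines with $-\lambda y_{i+1}$ to give $d_i$. This leaves $(1-KU_i)d_i+(\kappa-K)r_i$, which is minimised as in (1).

For $i>j$ we have the expression
$$-\beta y_i+\kappa r_i+(y_i-r_i)^+\tag{$*$}$$
with $\beta=\lambda$. For every $\beta\in(0,\kappa)$, its only minimiser subject to $r_i\ge1$ is $y_i=r_i=1$.

In case (3), the sum $\kappa r_j+(r_{j-1}-R+1+3\gamma-r_j)^+$ is minimised exactly where the argument of the penalty is $0$. This changes the coefficient of $r_{j-1}$ to $2\kappa-K$, which is still negative. Thus $r_j=1+3\gamma$. The only remaining conditions are $d_j\ge0$ and $y_j\le r_j$, which give the stated interval. Case (5) follows from the same argument with the last penalty.

In case (4), we have $\kappa r_j+(y_j-r_j)^+\ge\kappa y_j$, with equality only for $r_j=y_j$. Adding $-Kd_j$ gives $(\kappa-K)d_j+\kappa\lambda y_{j+1}$. Hence $d_j=1$, and $(*)$ applies to $i=j+1$ with $\beta=\lambda(1-\kappa)$. This identifies $Z$.

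Near $Z$, the function $\Psi$ is thus a sum of blocks in disjoint sets of at most five variables. The linear coefficients of the blocks come from a finite list that depends only on $\lambda$. Hoffman's bound [Hof52] states that the distance to a non-empty polyhedron is at most a constant times the largest violation of its inequations, where the constant depends only on the matrix. Applying it to each block gives
$$\Psi\ge\min\Psi+c_0\operatorname{dist}_1(\cdot,Z)$$
near $Z$, for a constant $c_0>0$. By convexity, this holds on the whole feasible set.

All other parts that involve the chain are together $O(\delta)$-Lipschitz for the $1$-norm. For small $\delta$, the minimiser therefore lies in $Z$. In case (3), the only such parts that vary on $Z$ are $3m^+-(1+s)m$. For both values of $s$, this is strictly decreasing for $m<0$ and strictly increasing for $m>0$. This determines $y_j$. ∎

**Lemma 6.** *Let $\lambda>1/2$, and start with all relays in state $0$. Under any local rule, the game of Lemma 3 reaches, without a non-local update, a state in which all chains are calibrated and $s_0=0$. From there on, the relays of the chains are stable and the holding penalties vanish.*

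*Proof.* Consider a chain in phase $j\le L$. By Lemma 5, all its relays with index $i\ne j$ are stable.

If $U_j=0$, the margins of $U_j$ and $T_j$ are $K(y_j-1-\gamma)$ and $1+2\gamma-y_j$. At least one of them is positive. If $U_j=1$, then $U_j$ is stable, and the margin of $T_j$ is
$$K(\lambda-3\gamma)+2\gamma-\lambda\ge1-\lambda>0 .$$
An improving switch therefore exists, and the chain can only advance. As no strategy is repeated, all chains reach their last phase.

Let $\xi_1=1+O(\eta/\delta)$ be the value of $y_1$ for which the perturbed margin vanishes when $b=0$. Let $\xi_{j+1}=(\xi_j-\bar d_j)/\lambda$, where $\bar d_j$ is the perturbed bound at which $d_j$ ends up. In phase $j$, we have
$$m=\delta\lambda^{j-1}\bigl(y_j-\xi_j-\lambda^{L+1-j}\rho b\bigr),$$
and the last summand in the bracket has absolute value at most $\gamma/4$.

We show by induction that $\xi_j\in[\gamma/4,2]$.

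- If $U_j$ is toggled, alone or together with $T_j$, then $y_j>1+\gamma-O(\eta)$ at that moment. Lemma 5(3) gives $\xi_j>1+\gamma/2$. Since $|\bar d_j-1|\le\eta$, we get $\xi_{j+1}\in[\gamma/4,2]$.
- If $T_j$ is toggled while $U_j$ stays $0$, then $y_j<1+2\gamma+O(\eta)$, and so $\xi_j<1+3\gamma$. Since $|\bar d_j|\le\eta$, we get $\xi_{j+1}\le(1+4\gamma)/\lambda=2$. Also $\xi_{j+1}\ge(\gamma/4-\eta)/\lambda\ge\gamma/4$.

In the last phase, the parts of the chain depend only on the $d_j$ and $r_j$. The chain is thus calibrated with $\xi=\xi_{L+1}$. Its relays are stable, and its holding penalty vanishes because $r_{L+1}=R-2$.

It remains to see that $s_0$ stays $0$ while some chain is unfinished. That chain has $r_{L+1}=1$. Where the margin of bit $0$ is positive, its holding penalty has a slope greater than $g$ in $a_0$. Since $(s_0,\pi_0)=(0,1)$, all other parts together have slope at least $-g$ there. No minimiser can therefore have a positive margin at bit $0$. ∎

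### 6.3 Long Runs and Hard Predictions

The bits other than $s_0$ may change arbitrarily during calibration, so our programs must work from every state with $s_0=0$.

**Theorem 7.** *For every $\lambda\in(1/2,1)$ there is an $\varepsilon>0$ such that the following hold for every local rule started from the myopic strategy. All games have uniform discount factor $\lambda$, out-degree at most two, and weights in $[-1/2,1/2]$.*

1. *For every $k$ there is a game with $O(k^2)$ vertices such that the run takes at least $2^k$ iterations on every $\varepsilon$-perturbation.*
2. *Let $\lambda$ be rational, and fix a language in PSPACE. From a word, one can compute in polynomial time a game and an edge with the following property. On every $\varepsilon$-perturbation, the first strategy without an improving switch selects this edge if, and only if, the word is in the language.*

*Proof.* By Lemmas 3, 4 and 6, the run executes the program once calibration is complete.

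For (1) we use a Gray code. Let $\pi_i=s_0\oplus\dots\oplus s_{i-1}$ for $i\ge1$, and let $u_i=s_i\oplus\pi_i$ for all $i$. Let $t_i=\pi_i$ if $u_j=0$ for all $j>i$, and $t_i=s_i$ otherwise. These functions have a circuit of size $O(k)$.

Only the last bit with $u_i=1$ is enabled. Toggling it clears $u_i$ and sets all later $u_j$. It thus decreases the binary number $u=u_0u_1\dots u_k$ by one. Since $s_0=0$ implies $u\ge2^k$, there are at least $2^k$ steps.

For (2) we use this counter as a clock. We append two registers $X$ and $Y$, which hold configurations of a polynomial-space machine whose halting configurations are fixed points. All register bits have direction $u_k$. Call $q=\lfloor u/2\rfloor$ the *round*, and choose the targets as follows.

- For $q\ge2^{k-1}-1$, the target of $X$ is the initial configuration.
- For smaller even $q$, the target of $Y$ is the successor of $X$.
- For smaller odd $q$, the target of $X$ is $Y$.

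The other register has its current content as its target. We change $t_i$ to $s_i$ for all clock bits whenever a register bit is enabled.

Each round $q\le2^{k-1}-1$ is visited with both values of $u_k$, and its target does not change during the round. Its assignment is therefore completed. For a polynomial $k$, the machine has halted when the program stops. The required edge is the one for state $1$ of the bit of $X$ that indicates acceptance. ∎

## 7 Reaching the Threshold

Now let $1/3<\lambda\le1/2$. Balloons no longer hold. We replace them by gadgets that do have improving switches, but with gains so small that the largest-gain rule postpones them.

We use Lueker's theorem [Lue98] in the form of [MS24, Lemma 3.1], rescaled. For every fixed interval $I$, let $X_1,\dots,X_J$ be independent and uniform on $I$. With probability $1-2^{-\Omega(J)}$, every number of absolute value at most $J|I|/5$ is within $2^{-\Omega(J)}$ of a sum $\sum_j\pm X_j$.

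**Lemma 8.** *Let $J$ be odd, and let $A=\lambda^\alpha x_v$ with $\alpha\ge1$. There is a gadget with $O(J+\alpha)$ vertices and weights $O(J)$ with the following property. Add independent uniform noise of a sufficiently small fixed size to its weights. With probability $1-2^{-\Omega(J)}$, it then has a strategy for which it contributes exactly $-A$ on a prescribed constant range, and for which all its gains at an optimum are at most $2^{-\Omega(J)}$.*

*Proof.* Let $M$ be a large multiple of $J$. Take a Max vertex $p_0$ with an arm for $A-M$, and a Min vertex $p_J$ with an arm for the constant $M$. Join them by three sequences $p_0,p_1,\dots,p_J$ with disjoint inner vertices. The even inner vertices belong to Max and have self-loops of weight $-M$. The odd ones belong to Min and have self-loops of weight $M$.

For each consecutive pair $p_{j-1},p_j$, write $x_{\rm even}$ and $x_{\rm odd}$ for their values. Add two stops $S(\lambda x_{\rm even},\lambda x_{\rm odd}+\theta)$, whose constants $\theta_j^-$ and $\theta_j^+$ are $-1$ and $1$ before the perturbation.

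We can *choose* $\theta_j=\theta_j^+$ by selecting the usual arm in both stops. We can choose $\theta_j=\theta_j^-$ by selecting the other arm in the stop for $\theta_j^+$. Put $\ell_j=\lambda(x_{\rm odd}-x_{\rm even})+\theta_j$. In both cases the chosen stop contributes $\ell_j^+$. The other stop contributes a non-negative amount that vanishes for $|\ell_j|\le1$.

Let $t_j=1/3$ for odd $j$, and $t_j=2/3-\lambda$ for even $j$. These numbers add up to $1$ at each of the two ends, and to $1-\lambda$ at every inner vertex. Up to a constant, and apart from the unchosen stops, the objective of the gadget is therefore
$$-A+\sum\Bigl(\ell_j^+-\frac{t_j}{\lambda}\ell_j\Bigr),$$
where the sum runs over all three sequences. As $\lambda>1/3$, we have $0<t_j<\lambda$. Each summand thus lies between two positive constant multiples of $|\ell_j|$.

Suppose that $|\sum_j(-1)^j\theta_j|\le\Delta$ in each sequence, for a small $\Delta$. Set $x_{p_0}=x_{p_J}=0$, and make all $\ell_j$ except $\ell_J$ vanish. This gives $\sum|\ell_j|\le3\Delta$, so every minimiser has $\sum|\ell_j|=O(\Delta)$. All gains are then $O(\Delta)$.

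The $\ell_j$ are invariant under translating all $p_j$ together. Some minimiser thus has values $O(J)$, and it satisfies the inequations of the self-loops and of the two arms. The contribution is therefore exactly $-A$.

It remains to achieve $\Delta=2^{-\Omega(J)}$. The alternating sum has the form $W+\sum_j\pm X_j$, where
$$X_j=\frac{\theta_j^+-\theta_j^-}{2},\qquad W=\sum_j(-1)^j\,\frac{\theta_j^++\theta_j^-}{2},$$
and we are free to choose the signs. The $X_j$ are independent and identically distributed, with a density bounded below on an interval $I$. We can thus sample each of them by tossing a biased coin and, on heads, drawing uniformly from $I$.

With probability $1-2^{-\Omega(J)}$ there are $\Omega(J)$ heads. By Hoeffding's inequality, with the same kind of probability $|W|$ is below any prescribed positive multiple of $J$. Choose the signs for the tails greedily, so that their sum lies in $[-2,2]$. Lueker's theorem, which covers all targets simultaneously, provides the remaining signs. ∎

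**Theorem 9.** *For every $\lambda\in(1/3,1)$ and every $k$, there is a game graph with $O(k^3)$ vertices, out-degree at most two and uniform discount factor $\lambda$, together with subintervals of $[-1,1]$ of length $\Omega(1/k)$ for its edges, such that the following holds. If the weights are drawn independently and uniformly from these intervals, then with probability $1-2^{-\Omega(k)}$ there is an initial strategy from which the largest-gain rule takes at least $2^k$ iterations.*

*Proof.* For $\lambda>1/2$ this follows from Theorem 7. Let $\lambda\le1/2$.

*The linkage.* We use the counter of Theorem 7(1), with the gates and bits of Section 6.1, which did not need $\lambda>1/2$. We use simpler chains, without the parts of Section 6.2.

Insert a slider $z_j$ between $y_j$ and $y_{j+1}$. Bound both $y_j-z_j$ and $z_j-\lambda y_{j+1}$ to $[0,1]$. For each such difference $d$, add the linear part $d$ and a floating relay with margin $K(d-1/2)$. All other parts have slope $O(\delta)$ in $d$. Thus $d$ sits at the bound given by the state of its relay, and both states are stable.

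The initial strategy can therefore fix $\bar d_j=y_j-\lambda y_{j+1}$ at a value within $2\eta$ of any one of $0$, $1$ and $2$. Put $\gamma'=(3\lambda-1)/2$, and define $\xi_j$ as in Lemma 6. Given $\xi_j\in[\gamma',3]$, choose the largest of the three values with $\xi_j-\bar d_j\ge\lambda\gamma'$. Then
$$\xi_j-\bar d_j\le1+\lambda\gamma'+4\eta\le3\lambda,$$
so that $\xi_{j+1}\in[\gamma',3]$. All chains are thus calibrated from the start, and we start with all bits $0$.

*The game.* We follow the proof of Lemma 3, but realise all linear parts by Lemma 8 and its dual. The assumption $\lambda>1/2$ was used only for balloons.

Choose a multiple $c$ of $\lambda^2$ with $0<1-\lambda-c<\lambda$, and add the linear part $cx_p$ to the Min vertex of each balloon. Its stop now holds, and it contributes $(1-\lambda-c)(\theta-x_v)^+$. A constant number of these balloons suffices for a floating relay. Sliders and pressed relays need the exact slope $1-\lambda$, which we restore by a linear part $-cx_v$, or by its dual.

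The conclusions (1) and (2) of Lemma 3 now hold, except for additional improving switches inside the gadgets of Lemma 8.

*The run.* There are $O(k^2)$ such gadgets. Take $J$ odd and at least a large multiple of $k$, with $J=O(k)$. With probability $1-2^{-\Omega(k)}$, all gadgets have the required strategies, and we put these into the initial strategy.

By Lemma 4, the enabled counter bit has gain at least $2^{-O(k)}$, with a constant that does not depend on $J$. This exceeds all gains inside the gadgets. The largest-gain rule therefore follows the counter for at least $2^k$ iterations. The game has $O(k^3)$ vertices and weights $O(k)$, and rescaling gives the stated intervals. ∎

Putting Theorems 2 and 9 together, we obtain the threshold.

**Corollary 10.** *For a fixed uniform discount factor $\lambda\ne1/3$, objective improvement with the largest-gain rule has polynomial smoothed complexity if, and only if, $\lambda<1/3$.*

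## 8 Discussion

Noise on the weights makes local objective improvement with the largest-gain rule efficient below the discount factor $1/3$, and not above it. Above $1/2$, a local rule can be made to perform a PSPACE-hard computation on games that strategy improvement solves in strongly polynomial time.

Our lower bounds exploit that non-local updates are treated as a last resort. They do not cover rules that also switch between edges of equal offset while improving switches exist, or rules that update the objective before the linear program is solved. They also use exact cancellation of slopes, so they do not cover random offset factors or perturbed discount factors.

We leave open the case $\lambda=1/3$, and the smoothed complexity of the greedy rule for $1/3\le\lambda\le1/2$. It would also be interesting to know whether a lower bound from a fixed initial strategy is possible for $1/3<\lambda\le1/2$, and whether the exponent $\sqrt n$ can be improved above $1/2$.
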